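# Reconstructing acyclic signaling pathways from combinatorial perturbations with unknown signed and nonlinear effects

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** When the components of a signaling pathway cannot be observed, its structure must be inferred from the effects of perturbing them. Linear effects models do this from all single and double perturbations, provided that the contributions of the genes are positive and additive. We ask whether these assumptions, and the quadratic number of experiments, are needed.

**Results:** We consider an acyclic pathway with $n$ genes and $m$ direct edges, in which perturbations spread to all downstream genes. The readout is an unknown function of the set of affected genes. We require only that it is *responsive*, meaning that it changes whenever exactly one further gene is affected. Contributions may have either sign, cancel and interact, and the readout may be a single bit.

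If experiments are chosen sequentially and may target any set of genes, an efficient randomized procedure recovers the pathway from $O((n+m)\log\frac{n^2}{n+m})$ experiments in expectation. This is $O(n\log n)$ for sparse pathways. For $m\ge n$ it is optimal in the worst case over responsive readouts. Gaussian noise is tolerated if the one-gene changes are bounded away from zero.

For designs fixed in advance, triple perturbations suffice, double perturbations do not, and $\Theta(n^3)$ experiments are needed. Finally, for readouts that cannot cancel, including the original linear model, sparse pathways require $n^{1+1/r}$ experiments in any fixed number $r$ of rounds, up to logarithmic factors.

## 1 Introduction

In a kinase cascade, each protein activates the next, so knocking out one kinase also silences those that depend on it. Geneticists have long used this to order genes by comparing the phenotypes of single and double mutants (Avery and Wasserman, 1992). The pathway itself stays hidden, and only a downstream effect is measured.

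Szczurek and Beerenwinkel (2016) formalized this setting as the linear effects model (LEM). Each affected gene adds an unknown positive contribution to the readout. They showed that the $n(n+1)/2$ single and double perturbations identify the model.

Two problems remain. The first is the form of the readout. Genes repress as well as activate, and their contributions interact. The LEM excludes both possibilities, and its authors name these as the limits of its applicability. The second is cost. The number of experiments is quadratic even when the pathway has only about $n$ direct edges.

Earlier approaches do not solve these problems together. Nested effects models (Markowetz *et al.*, 2005, 2007) and their logical extensions (Pirkl *et al.*, 2016, 2017) use patterns across many reporter genes. The strategies of Wagner (2001) and Akutsu *et al.* (2003) observe the network genes themselves. Angluin *et al.* (2009) learn circuits from one output, but can force wires to either value. Pairwise reachability queries are efficient for orders of small width (Daskalakis *et al.*, 2011) and for certain tree-like graphs (Afshar and Goodrich, 2022). For general sparse acyclic graphs, however, deterministic methods need $\Omega(n^2)$ such queries (Wang and Honorio, 2016).

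The closest algorithms come from sparse polynomial learning, since a LEM is a polynomial in the indicators of the untargeted genes. A polynomial with $s$ terms and degree $d$ can be learned from $O(sn)$ evaluations (Wendler *et al.*, 2021) or $O(sd\log n)$ evaluations (Erginbas *et al.*, 2026), under assumptions that exclude cancellation. These bounds are at least quadratic for a simple chain, where $s=d=n$. They also grow with the number of interaction terms.

Here, we show that acyclic pathways can be learned without positivity, additivity or any parametric form of the readout. It suffices that affecting exactly one further gene always changes the readout. We determine the number of experiments up to a constant factor, and we quantify the cost of working in batches. For acyclic pathways with at most $2n$ direct edges, the worst-case counts are as follows.

| Readout | Design | Experiments |
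|---|---|---|
| Positive linear (Szczurek and Beerenwinkel, 2016) | fixed | $n(n+1)/2$ suffice |
| Responsive (Theorem 1) | sequential | $\Theta(n\log n)$ |
| Responsive (Theorem 2) | fixed | $\Theta(n^3)$ |
| Non-cancelling (Theorem 3) | $r$ rounds, $r$ fixed | $\Omega(n^{1+1/r})$ and $O(n^{1+1/r}\log^2 n)$ |

The main new tool is an anti-concentration inequality for random perturbations of an arbitrary acyclic graph. All proofs are in the Supplementary Material.

## 2 Effects models with an unknown readout

A *pathway* is a transitively closed directed graph on a set $G$ of $n\ge4$ genes. It is acyclic unless stated otherwise. Its *direct edges* are the edges not implied by others. They contain no triangle, so their number satisfies $m\le n^2/4$. A *source* is a gene without ancestors. Logarithms are to base 2.

An *experiment* targets a set $A\subseteq G$. It affects the set $D(A)$ consisting of $A$ and all descendants of $A$. Sets of this form are called *states*. The noise-free outcome is

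$$Y(A)=\varphi(D(A)),$$

where the *readout* $\varphi$ is an unknown function from states to an arbitrary set. We call $\varphi$

- **responsive** if $\varphi(S)\ne\varphi(S')$ whenever the states $S\subset S'$ differ in exactly one gene;
- **non-cancelling** if $\varphi(S)\ne\varphi(S')$ for all states $S\subsetneq S'$.

A LEM has $\varphi(S)=\sum_{g\in S}\beta_g$. It is non-cancelling when all $\beta_g>0$, and it is responsive exactly when all $\beta_g\ne0$. Responsive readouts may also contain interactions of any order, or be categorical. An extreme example is the parity of $|S|$.

The weaker condition matters even when exact cancellation is unlikely. With signed contributions, two nested states can have almost equal readouts although every $|\beta_g|$ is large. Under noise, they cannot be told apart cheaply.

It is convenient to describe an experiment by the set $B$ that it *spares*. Let $U(g)$ consist of $g$ and its ancestors, and let

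$$F(B)=\{g: U(g)\subseteq B\}$$

be the set of *intact* genes. The definitions give the following.

**FACT 1.** *We have $D(G\setminus B)=G\setminus F(B)$. Hence $Y(G\setminus B)$ depends only on $F(B)$. For a responsive readout, it changes whenever $F(B)$ gains exactly one gene.*

### 2.1 Learning the pathway structure

If $Y(G\setminus B)\ne Y(G)$, then $F(B)$ is nonempty and $B$ contains a source. The converse fails, because the intact genes may cancel. The first lemma shows that no responsive readout can cancel almost always. It is in the spirit of the Littlewood–Offord inequality (Erdős, 1945), but the events $g\in F(B)$ can be strongly dependent.

**LEMMA 1.** *Consider a nonempty acyclic pathway with $|U(g)|\le d$ for all $g$. Let $\mathcal Z$ be a family of gene sets containing no two sets $B,B'$ for which $F(B)$ equals $F(B')$ plus one further gene. Then a uniformly random gene set lies outside $\mathcal Z$ with probability at least $1/(240\log 2d)$.*

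This justifies a search by random halving, a device familiar from Valiant and Vazirani (1986).

**Source search.**

1. Measure $Y(G)$ and set $C=G$.
2. While $|C|\ge64$, draw a uniformly random subset $B\subseteq C$. If $Y(G\setminus B)\ne Y(G)$, *accept* $B$ and set $C=B$.
3. Test the genes $g\in C$ one at a time, and return one with $Y(G\setminus\{g\})\ne Y(G)$.

**LEMMA 2.** *For an acyclic pathway with at most $n$ genes and a responsive readout, source search returns a source after $O(\log n)$ experiments in expectation.*

Removing sources one after another orders the genes so that each follows its ancestors. Once the order is known, cancellation can be avoided altogether.

**LEMMA 3.** *Given such an order and a responsive readout, the pathway can be recovered deterministically from $O((n+m)\log\frac{n^2}{n+m})$ experiments.*

**THEOREM 1.**

*(a) There is a randomized sequential procedure, given only the gene set, that recovers every acyclic pathway with a responsive readout. It never errs, runs in expected polynomial time, and uses in expectation*

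$$O\Big((n+m)\log\frac{n^2}{n+m}\Big)$$

*experiments.*

*(b) Let $n\le m\le n^2/4$. Any procedure that recovers every such model with at most $m$ direct edges, with probability at least $2/3$, needs $\Omega(m\log\frac{n^2}{m})$ expected experiments in the worst case. This holds even for a known binary readout. For the LEM with all $\beta_g=1$, the same bound holds after division by $\log n$.*

### 2.2 Parameter inference

Let $g_1,\dots,g_n$ be the order found above, and put $K_i=\{g_1,\dots,g_i\}$. Each $G\setminus K_i$ is a state. For a LEM with nonzero contributions of either sign, $n+1$ further experiments therefore give all contributions:

$$\beta_{g_i}=Y(G\setminus K_{i-1})-Y(G\setminus K_i).$$

### 2.3 Model identifiability

For designs fixed in advance, allowing signs raises the required order of perturbation from two to three. Allowing arbitrary responsive readouts raises it no further.

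**THEOREM 2.**

*(a) For every acyclic pathway with a responsive readout, and all genes $g,h$,*

$$h\in D(\{g\})\iff Y(\{g,c\})=Y(\{g,h,c\})\ \text{ for all }c\in G.$$

*Thus experiments on at most three genes identify the pathway.*

*(b) Let $n\ge6$. A fixed design that identifies all acyclic LEMs with contributions $\pm1$ and at most $2n$ direct edges contains at least $\frac1{20}\binom n3$ experiments that each target three or more genes.*

## 3 Applicability to noisy data and batched experiments

The procedure of Theorem 1 needs no gap between the readouts of distant states.

**COROLLARY 1.** *Let the pathway be acyclic and $\varphi$ real-valued. Suppose that $|\varphi(S)-\varphi(S')|\ge\delta$ whenever two states differ in exactly one gene. Let measurements have independent centered Gaussian errors of variance at most $\sigma^2$, with $\delta>0$ and $\sigma$ known. With probability at least $9/10$, the pathway is recovered within*

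$$O\Big(\big(1+\sigma^2\delta^{-2}\log n\big)(n+m)\log\frac{n^2}{n+m}\Big)$$

*measurements. For a signed LEM, one may take $\delta=\min_g|\beta_g|$.*

Screens are usually run in a few *rounds*, with all experiments of a round chosen before any of their outcomes is seen. For non-cancelling readouts, we determine the resulting trade-off. Outcomes are again noise-free.

**THEOREM 3.**

*(a) Let $1\le r\le\log n$, and let a bound $m\le n^2/4$ on the number of direct edges be known. With probability $1-O(1/n)$, any pathway with a non-cancelling readout can be recovered in $r$ rounds from*

$$O\Big(r\,(n+m)\Big(\frac{n^2}{n+m}\Big)^{1/r}\log^2n\Big)$$

*experiments. No bound on computation time is claimed.*

*(b) Let $n^{1/r}\ge400r$. Any $r$-round procedure that recovers every positive LEM with at most $n$ direct edges, with probability at least $2/3$, needs $\Omega(n^{1+1/r}/r^3)$ experiments in the worst case. This holds even if all contributions are known.*

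Thus a second round lowers the exponent for sparse pathways from $2$ to $3/2$. Reaching $n\,(\log n)^{O(1)}$ experiments takes $\Theta(\log n/\log\log n)$ rounds. The exponent $1+1/r$ also governs sorting in rounds (Alon and Azar, 1988), although a single experiment here can involve all genes and return a real number.

Two features of Theorem 1 cannot be dropped: acyclicity and the use of large target sets.

**PROPOSITION 1.** *Consider sequential procedures with success probability at least $2/3$.*

*(a) If one feedback loop is allowed, signed LEMs generated by $n+1$ edges require $\Omega(n^2)$ experiments. This holds even if every gene, and the loop as a whole, has a nonzero contribution.*

*(b) If each experiment targets at most $k$ genes, positive LEMs with a single edge require $\Omega(n^2/k^2)$ experiments.*

## 4 Application to a three-tier cascade

A small hypothetical cascade shows what double perturbations can miss. It has three tiers $\{a_1,a_2\}$, $\{b_1,b_2\}$ and $\{c_1,c_2\}$. Each gene regulates both genes of the next tier. Genes in the outer tiers contribute $+1$, and genes in the middle tier contribute $-1$.

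The outcome of a nonempty experiment depends only on the most upstream tier that it targets.

| Most upstream targeted tier | One of its genes targeted | Both targeted |
|---|---|---|
| First | 1 | 2 |
| Second | 1 | 0 |
| Third | 1 | 2 |

Every single perturbation gives 1, as does every pair from different tiers. Pairs within the tiers give 2, 0 and 2. All these values are unchanged if every edge is reversed. Complete, noise-free single and double perturbation data therefore cannot even determine the direction of signal flow.

One triple resolves it. The experiment $\{a_1,a_2,b_1\}$ gives 2 if the $a$-tier is upstream, and 1 if it is downstream.

## 5 Conclusion

Linearity and positivity are not what makes an acyclic pathway learnable. Downstream propagation and a responsive readout are enough. Under these conditions, a sparse pathway can be reconstructed sequentially from $O(n\log n)$ experiments, the same order as is needed to sort $n$ genes already known to form a chain by pairwise comparisons.

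The results have limits. Responsiveness excludes complete redundancy, where a gene has no effect at all in some state. Perturbations must spread whenever any parent is affected. The efficient designs target many genes at once, which Proposition 1 shows to be unavoidable. Our constants are not optimized, and we have not tested the procedures on experimental data.

Two questions remain open. Can near-linear experiment counts be reached in polylogarithmically many rounds when effects cancel? Can the trade-off in Theorem 3 be attained in polynomial time?

## Supplementary Material

### S1 Proof of Lemma 1

We move each set $B$ to a set with one fewer intact gene, and show that this move does not concentrate much probability anywhere.

Define the *level* of $g$ as $|U(g)|\in\{1,\dots,d\}$. Ancestors of $g$ have strictly smaller levels. Call $g$ *eligible* for $B$ if $U(g)\setminus\{g\}\subseteq B$. Thus $g$ is intact exactly when it is eligible and belongs to $B$. Let $T(B)$ be the largest level of an intact gene, or 0 if there is none.

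**The move.** If $F(B)\neq\emptyset$, choose an intact gene $g$ of level $T(B)$ uniformly at random, and put $B^-=B\setminus\{g\}$. No descendant of $g$ is intact, so $F(B^-)=F(B)\setminus\{g\}$. Define the load of a set $B'$ as

$$\Lambda(B')=\sum_{B:\,F(B)\ne\emptyset}\Pr[B^-=B'\mid B].$$

For $B'$, let $k$ and $a$ be the numbers of eligible and intact genes of level $T(B')$. Let $w$ be the number of eligible genes of larger level.

A set contributing to $\Lambda(B')$ has the form $B'\cup\{g\}$. Here $g$ is eligible for $B'$, has level at least $T(B')$, and is the only additional intact gene. The contribution is $1/(a+1)$ if the level equals $T(B')$, and at most 1 otherwise. Hence

$$\Lambda(B')\le\frac{k}{a+1}+w.\tag{1}$$

**The tail of the load.** Let $B'$ be uniform, reveal it level by level, and fix $x\ge4$.

The number $k_j$ of eligible genes of level $j$ is determined by the smaller levels. Given those levels, the number $a_j$ of intact genes of level $j$ is $\mathrm{Bin}(k_j,1/2)$. The event $k_j/(a_j+1)\ge x$ forces $k_j\ge x$ and $a_j\le k_j/4$. By Hoeffding's inequality, its probability is at most $e^{-x/8}$. A union bound over levels gives

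$$\Pr[k/(a+1)\ge x]\le de^{-x/8}.$$

For $0\le j<d$, let $W_j$ contain the genes of level greater than $j$ whose ancestors all belong to $B'$ and have level at most $j$. This set is determined by the levels up to $j$.

Suppose that $T(B')=j$. Every ancestor of an eligible gene is intact, so $W_j$ is exactly the set of eligible genes of level greater than $j$. None of them belongs to $B'$. Therefore $\Pr[T(B')=j,\ w\ge x]\le2^{-x}$. Since $w=0$ when $T(B')=d$, we get $\Pr[w\ge x]\le d\,2^{-x}$.

By (1), $\Pr[\Lambda\ge x]\le2de^{-x/16}$ for all $x\ge8$. With $\lambda=16\ln(256d)$, integration gives

$$\mathbb E\max(\Lambda-\lambda,0)\le32de^{-\lambda/16}=\tfrac18.$$

**Conclusion.** Let $p=\Pr[B\notin\mathcal Z]$. The pathway has a source, so $\Pr[F(B)\ne\emptyset]\ge1/2$. If $B\in\mathcal Z$ and $F(B)\ne\emptyset$, then $B^-\notin\mathcal Z$. Since all sets are equally likely,

$$\tfrac12-p\le\Pr[F(B)\ne\emptyset,\ B^-\notin\mathcal Z]=\mathbb E\big[\Lambda(B')\mathbf 1_{B'\notin\mathcal Z}\big]\le\lambda p+\tfrac18.$$

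Thus $p\ge3/(8(\lambda+1))$. The claim follows from $\lambda+1\le90\log2d$. ∎

### S2 Proof of Lemma 2

By Fact 1, the search maintains $F(C)\neq\emptyset$, so $C$ always contains a source. The set $F(\{g\})$ equals $\{g\}$ if $g$ is a source and is empty otherwise. Step 3 is therefore correct, and it uses fewer than 64 experiments.

Call one iteration of step 2 a *trial*. Let $d(C)$ be the largest level in $F(C)$, which never increases. Apply Lemma 1 to the pathway induced on $F(C)$, with

$$\mathcal Z=\{B\subseteq F(C):Y(G\setminus B)=Y(G)\}.$$

This is legitimate because $F(C)$ is closed under ancestors and $F(B)=F(B\cap F(C))$ for $B\subseteq C$. With $\kappa=1/240$, each trial is accepted with conditional probability at least

$$\kappa/\log 2d(C).\tag{2}$$

We use one elementary estimate. Suppose that during some stage a non-increasing integer $N$ stays between 1 and $n$. Suppose also that each trial multiplies $N$ by at most $\gamma<1$ with conditional probability at least $\pi$. Then the expected length of the stage is at most

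$$\frac1\pi\Big(1+\frac{\log n}{\log(1/\gamma)}\Big).\tag{3}$$

Indeed, the bracket bounds the number of such trials.

Let $t_1$ be the least power of two that is at least $2\log n+32$. We split the search according to $d(C)$.

**First stage: $d(C)>t_1$.** The random set $B$ leaves some gene of level above $t_1$ intact with probability at most $n2^{-t_1}\le\kappa/(2\log2n)$. By (2), each trial ends this stage with probability at least $\kappa/(2\log 2n)$. Its expected length is $O(\log n)$.

**Middle stages: $t<d(C)\le2t$, for $t=t_1/2,t_1/4,\dots,32$.** Let $N(C)$ count the genes of $F(C)$ with level above $t$. Each lies in $F(B)$ with probability at most $2^{-t}$. By Markov's inequality and $t\ge32$,

$$\Pr\big[N(B)>2^{-t/2}N(C)\big]\le2^{-t/2}\le\frac{\kappa}{2\log4t}.$$

Together with (2), this allows us to apply (3) with $\gamma=2^{-t/2}$ and $\pi=\kappa/(2\log4t)$. The expected length of the stage is $O((1+t^{-1}\log n)\log t)$. Since $t$ runs over powers of two, the sum over all middle stages is

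$$O\big((\log t_1)^2+\log n\big)=O(\log n).$$

**Last stage: $d(C)\le32$.** The acceptance probability is at least $\kappa/6$. As $|C|\ge64$, Hoeffding's inequality gives

$$\Pr\big[|B|>\tfrac34|C|\big]\le e^{-8}\le\kappa/12.$$

Apply (3) with $N=|C|$, $\gamma=3/4$ and $\pi=\kappa/12$. This stage also has expected length $O(\log n)$. ∎

### S3 Proof of Lemma 3

Write $K_s=\{g_1,\dots,g_s\}$. We determine $U(g_1),U(g_2),\dots$ in turn.

Let $B\subseteq K_{i-1}$. No gene in $K_{i-1}$ is a descendant of $g_i$. Hence $F(B\cup\{g_i\})$ equals $F(B)\cup\{g_i\}$ if $B$ contains all ancestors of $g_i$, and equals $F(B)$ otherwise. By Fact 1, two experiments *test* whether $B$ contains all ancestors of $g_i$.

Maintain a set $W$ of ancestors of $g_i$ that is itself closed under ancestors. Also maintain an index $j$ such that all ancestors of $g_i$ with index at least $j$ lie in $W$. Initially $W=\emptyset$ and $j=i$.

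Let $j'<j$ be the largest index of an ancestor of $g_i$ outside $W$, or 0 if there is none. For $0\le s<j$, the set $W\cup K_s$ passes the test exactly when $s\ge j'$. Doubling the distance from $j$ and then bisecting finds $j'$ in $O(1+\log(j-j'))$ tests (Bentley and Yao, 1976).

If $j'=0$, then $U(g_i)=W\cup\{g_i\}$. Otherwise $g_{j'}\to g_i$ is a direct edge. To see this, note that an intermediate gene would have index above $j'$ and thus lie in $W$, forcing $g_{j'}\in W$. Add the known set $U(g_{j'})$ to $W$, put $j=j'$, and repeat.

There is one search per direct edge and one final search per gene, for a total of $M=n+m\le n^2/2$. The gaps $j-j'$ sum to at most $n$ for each gene, and to at most $n^2$ overall. By concavity of the logarithm, the number of tests is $O(M\log(n^2/M))$. ∎

### S4 Proof of Theorem 1 and Corollary 1

**Theorem 1(a).** After deleting a source, the remaining genes form a state. Experiments within this set are experiments on a smaller acyclic pathway with a responsive readout. Applying Lemma 2 repeatedly orders the genes in $O(n\log n)$ expected experiments, and Lemma 3 then recovers the pathway. For $n\le M\le n^2/2$ we have $n\log n=O(M\log(n^2/M))$, which gives the bound. The computation per experiment is polynomial.

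**Theorem 1(b).** Split the genes into two nearly equal parts, and allow any of the $N=\lfloor n^2/4\rfloor$ edges from the first part to the second. Every choice of at most $m$ edges gives a different pathway. The number of choices is at least $\max\{2^m,(N/m)^m\}$, whose logarithm is $\Omega(m\log(n^2/m))$.

Use the responsive readout $|S|\bmod2$. Stop the procedure after $q$ experiments, where $q$ is six times its worst-case expected cost. It still succeeds with probability at least $1/2$. For fixed internal randomness it can output at most $2^q$ pathways, so $2^q$ is at least half the size of the family. For the readout $|S|$, replace $2^q$ by $(n+1)^q$. ∎

**Corollary 1.** Replace each experiment by an average of replicates. Declare two outcomes different when their averages differ by more than $\delta/4$.

Suppose first that every average has error below $\delta/8$. Equal states are then declared equal, and readouts at distance at least $\delta/2$ are declared different. In particular, the tests in Lemma 3 and in step 3 of source search are exact.

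In Lemma 2, use instead

$$\mathcal Z=\{B\subseteq F(C):|Y(G\setminus B)-Y(G)|<\delta/2\}.$$

Two readouts from this family differ by less than $\delta$, so Lemma 1 applies. Every trial with $B\cap F(C)\notin\mathcal Z$ is accepted, and every accepted $B$ has $F(B)\neq\emptyset$. The proof of Lemma 2 uses nothing else about acceptance.

Now consider an auxiliary run in which every error of size at least $\delta/8$ is replaced by zero. It is correct, and its expected number of averages is bounded by some $q=O(M\log(n^2/M))=O(n^2)$. With probability at least $19/20$, it ends within $20q$ averages.

Take $O(1+\sigma^2\delta^{-2}\log n)$ replicates per average. By the Gaussian tail bound, with probability at least $19/20$ none of the first $20q$ errors is replaced. On the intersection of these two events, the actual and auxiliary runs coincide. ∎

### S5 Proof of Theorem 2

**(a)** If $h\in D(\{g\})$, the two experiments have the same state for every $c$.

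Otherwise, choose $s\in D(\{h\})\setminus D(\{g\})$ with no descendant in this set. Then $D(\{g,s\})=D(\{g\})\cup\{s\}$, so $Y(\{g,s\})\ne Y(\{g\})$. Also $D(\{g,h,s\})=D(\{g,h\})$. If the stated equalities held for both $c=g$ and $c=s$, we would obtain

$$Y(\{g\})=Y(\{g,h\})=Y(\{g,h,s\})=Y(\{g,s\}),$$

a contradiction.

**(b)** On any set $X$ of six genes, place either the cascade of Section 4 or its reversal. Arrange the other genes in a chain upstream of all of $X$, each with contribution 1. Both models have at most $n+3\le2n$ direct edges.

An experiment that meets the chain has the same state in both models. An experiment on at most two genes of $X$ has the same outcome in both. The design must therefore contain a subset of $X$ with at least three genes.

Each such subset lies in at most $\binom{n-3}{3}$ six-element sets. Their number is thus at least $\binom n6/\binom{n-3}3=\frac1{20}\binom n3$. ∎

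### S6 Proof of Theorem 3(a)

We combine the Occam bound (Blumer *et al.*, 1987), repeated sampling in the style of Clarkson (1995), and random group testing (Du and Hwang, 2000).

For a non-cancelling readout,

$$C\subseteq D(A)\iff Y(A\cup C)=Y(A).\tag{4}$$

Represent the pathway by the binary matrix $R$, where $R(g,h)=1$ exactly when $h\in D(\{g\})$. There are at most $(n^2+1)^m$ candidate matrices. Put $H=10(n+m)\ln n$. If $H\ge n^2$, test all entries using (4). Otherwise set

$$b=(n^2/H)^{1/r},\qquad p_i=b^iH/n^2.$$

For $i=1,\dots,r$, draw sets $\Omega_i$ and $\Omega_i'$, each containing every matrix position independently with probability $p_i$. All these sets are independent. Round $i$ will determine $R$ on $\Omega_i\cup\Omega_i'$. Since $p_r=1$, this suffices.

Round 1 tests its positions directly. By a Chernoff bound, this takes $O(bH)$ experiments except with probability $O(n^{-8})$. We now describe round $i+1$.

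**Prediction.** Let $R_i$ be the first candidate, in a fixed enumeration, that agrees with $R$ on $\Omega_i$. It depends only on $R$ and $\Omega_i$, and it is known if round $i$ succeeded.

A candidate with more than $H/p_i$ errors agrees with $R$ on $\Omega_i$ with probability at most $e^{-H}$. By a union bound, $R_i$ has at most $H/p_i$ errors, except with probability $n^{-10}$.

**Bounding the errors in each row and column.** For a row or column $L$, let $e_L$ be the number of errors of $R_i$ in $L$. Let $x_L$ count those in $\Omega_i'$, and let $y_L$ count those in $\Omega_{i+1}\cup\Omega_{i+1}'$. The value $x_L$ is known.

Given $R_i$, both counts are binomial, with means $p_ie_L$ and at most $2bp_ie_L$ respectively. Put $s=64\ln n$. Chernoff bounds give, except with probability $O(n^{-8})$ for each $L$,

$$p_ie_L\le2x_L+s,\qquad x_L\le2p_ie_L+s,\qquad y_L\le4bp_ie_L+s.$$

Consequently $y_L$ is at most the known number $k_L=\lceil8bx_L+5bs\rceil$. Moreover, $\sum_Le_L\le2H/p_i$, so $\sum_Lk_L=O(bH)$.

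**Locating the errors.** Consider only positions in $\Omega_{i+1}\cup\Omega_{i+1}'$.

- In row $g$, take the positions predicted to be 1. A pool $C$ of their column indices is error-free exactly when $C\subseteq D(\{g\})$.
- In column $h$, take the positions predicted to be 0. A pool $A$ of their row indices is error-free exactly when $h\notin D(A)$.

By (4), each pool is tested with two experiments.

For each $L$, form $\lceil8e(k_L+1)\ln n\rceil$ independent pools, including each relevant position with probability $1/(k_L+1)$. A given pool contains a specified correct position and no erroneous one with probability at least $1/(e(k_L+1))$. Hence each correct position appears in an error-free pool, except with probability $n^{-8}$. Erroneous positions never do.

This determines $R$ on both new samples, using $O(bH\log n)$ experiments chosen simultaneously. Summing over rounds gives the stated count. A union bound over rounds and positions gives failure probability $O(1/n)$. ∎

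### S7 Proof of Theorem 3(b)

The construction adapts the idea of pointer chasing (Nisan and Wigderson, 1993). Many genes each hide an address, and compensating chains prevent the readout from disclosing that address too early. Put

$$b=\lfloor(n/20)^{1/r}\rfloor,\qquad t=\Big\lfloor\frac{n}{2(r+1)}\Big\rfloor.$$

The hypothesis gives $b\ge4r$, $b=\Omega(n^{1/r})$ and $t\ge96$.

**The known part of the pathway.** Let $Q_0$ consist of two unconnected genes, each with contribution 1. Denote its two singleton states by $I(0)$ and $I(1)$.

To form $Q_\ell$, take $b$ copies of $Q_{\ell-1}$. Place every gene of copy $y$ upstream of every gene of each lower-numbered copy. Add a separate chain of $b-1$ genes, each contributing the total contribution of $Q_{\ell-1}$.

An *address* in $Q_\ell$ consists of $\ell$ digits from $\{1,\dots,b\}$ and a final bit. For an address $x=(y,x')$, the state $I(x)$ consists of

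- copies $1,\dots,y-1$;
- the state $I(x')$ within copy $y$;
- the $b-y$ most downstream genes of the chain.

By induction, the total contribution of $I(x)$ is the same for all addresses $x$. Also, $I(x)$ is generated by at most $\ell+1$ genes.

The graph $Q_\ell$ has $3b^\ell-1$ genes, $\ell+2$ sources and $\ell+2$ sinks. Its number of direct edges satisfies $m_\ell\le b\,(m_{\ell-1}+(\ell+1)^2+1)$, with $m_0=0$. As $b\ge4$, this gives $m_r\le10b^r\le n/2$.

**The hidden part.** Add $t$ *probe* genes, each with contribution 1. Probe $j$ is upstream of exactly $I(x_j)$, where the addresses $x_j$ in $Q_r$ are independent and uniform. Add isolated genes with contribution 1 to reach $n$ genes. There are at most $n/2+t(r+1)\le n$ direct edges. We condition on the internal randomness of the procedure throughout.

**What an experiment discloses.** Each word $z$ of $i$ digits selects a copy of $Q_{r-i}$, which we call a *block of depth $i$*. A lexicographically larger block is entirely upstream of every smaller block of the same depth.

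If $x$ begins with $z$, then $I(x)$ contains all smaller blocks and avoids all larger ones. It meets block $z$ in a nonempty set whose total contribution is independent of $x$. Its part outside the blocks of depth $i$ depends only on $z$.

Consider an experiment in round $i$ that targets a set $J$ of probes and a set $A_0$ of other genes. If $J$ is empty, the outcome is known. Otherwise let $z$ be the largest affected block of depth $i$. Say that the experiment *exposes* $j\in J$ if $x_j$ begins with $z$ and block $z$ is also reached from $A_0$ or from another probe in $J$.

Exposure is determined by the first $i$ digits of all addresses. The outcome is determined by those digits together with the full addresses of the exposed probes. Indeed, smaller blocks are fully affected, larger blocks are unaffected, and the affected genes outside the blocks are determined by those digits. Within block $z$, either all probes that reach it are exposed, or a single probe reaches it alone and contributes a known amount.

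After round $i$, give the procedure the first $i$ digits of every address and the full addresses of all exposed probes. This information determines all outcomes so far. The choice of what to reveal depends only on revealed digits. By induction, the unrevealed digits and bits therefore remain independent and uniform.

**Few probes are exposed.** Put $\theta=1-1/(2r)$. Call a probe *low* if all its digits are at most $\theta b$.

Fix an experiment in round $i$ and condition on the earlier information. Consider the largest prefix of length $i-1$ occurring in $J$. Let $J'$ be the set of probes in $J$ that have this prefix and were not exposed in earlier rounds, and put $k=|J'|$. Only these probes can be newly exposed, and their $i$th digits are independent and uniform.

For $j\in J'$ to be exposed, its digit must be maximal in $J'$. In addition, one of two events must occur. Either its digit equals that of another probe in $J'$, or its block is the largest one reached from $A_0$ and the previously exposed probes of $J$. The latter block is already known.

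This gives $k$ possible coincidences. Each occurs together with a maximal digit of at most $\theta b$ with probability at most $\theta^{k-1}/b$. The expected number of newly exposed low probes is thus at most

$$\frac{k^2\theta^{k-1}}b\le\frac{16r^2}b,$$

where we used $k\theta^{(k-1)/2}\le\sum_{s\ge0}\theta^{s/2}\le4r$. A procedure with at most $q$ experiments exposes at most $16r^2q/b$ low probes in expectation.

Each probe is low independently with probability at least $(1-\frac3{4r})^r\ge\frac14$. By Chebyshev's inequality, there are fewer than $t/8$ low probes with probability at most $16/t\le1/6$. Markov's inequality now gives

$$\Pr[\text{all probes are exposed}]\le\frac16+\frac{128r^2q}{tb}.$$

If some probe is never exposed, its final bit is still uniform, and the output is correct with conditional probability at most $1/2$. Success probability $2/3$ therefore requires the left side to be at least $1/3$. Hence

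$$q\ge\frac{tb}{768r^2}=\Omega\big(n^{1+1/r}/r^3\big).\qquad∎$$

### S8 Proof of Proposition 1

**(a)** Fix a gene $s$ with contribution 1. Choose a uniformly random pair $\{c,c'\}$ of other genes, each regulating $s$ and contributing $-1$. Let the remaining genes form a cycle upstream of both, with positive contributions that sum to 1.

Then $Y(\{s\})=1$, and $Y(A)=-1$ when $A\setminus\{s\}=\{c,c'\}$. Every other experiment gives 0. Each experiment thus tests at most one of the $\binom{n-1}2$ possible pairs, and $\Omega(n^2)$ experiments are needed.

**(b)** Begin with an edgeless model in which $\lfloor n/2\rfloor$ genes contribute 2 and the others contribute 1. Choose $u$ from the first group and $v$ from the second, uniformly at random. Add the edge $u\to v$ and lower $\beta_u$ to 1.

An outcome differs from that of the edgeless model only if the experiment targets both $u$ and $v$. Each experiment covers at most $k^2/4$ of the $\lfloor n^2/4\rfloor$ possible pairs. A procedure with $q$ experiments therefore succeeds with probability at most $(qk^2/4+1)/\lfloor n^2/4\rfloor$, which gives $q=\Omega(n^2/k^2)$. ∎
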